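\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pro}{\mathbb{P}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\LS}{\operatorname{LS}}
\newcommand{\NSE}{\operatorname{NSE}}
\newcommand{\aNSE}{\operatorname{aNSE}}
\newcommand{\cone}{\operatorname{cone}}

\begin{document}
\title{Isotropically Random Orthogonal Measurements:\\
The LASSO Error via Ordinary Least Squares}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Thrampoulidis and Hassibi determined the small-noise squared error of the
constrained Generalized LASSO under isotropically random orthogonal (i.r.o.)
measurements, using the convex Gaussian min-max theorem. We give a short proof
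that involves no comparison inequality and no min-max problem. By symmetry,
least squares over a polyhedral cone, when its residual is nonzero, has exactly
the error distribution of ordinary least squares over a subspace of random
dimension. The latter error is an explicit function of three chi-square
variables, and the random dimension is close to the squared Gaussian width of
the cone. Compactness extends the conclusion to every convex regularizer. The
proof also shows that the small-noise limit exists, and it does not need the
dimensions to grow proportionally. An appendix derives the same authors' bound
on minimum conic singular values from the triangle inequality for angles and
Gordon's escape theorem.
\end{abstract}

\section{Introduction}

\subsection{Setup}
A signal $x_0\in\R^n$ is observed through $y=Ax_0+\sigma v\in\R^m$, where
$m\le n$ and $v$ is standard Gaussian noise. Let $f$ be a convex function that
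favors the structure of $x_0$, such as the $\ell_1$-norm or the nuclear norm.
The constrained Generalized LASSO (C-LASSO) returns
\begin{equation}\label{eq:CL}
\hat x^\sigma\in\arg\min_x\|y-Ax\|\quad\text{s.t.}\quad f(x)\le f(x_0),
\end{equation}
where $\|\cdot\|$ is the Euclidean norm. Its normalized squared error is
\[
\NSE(\sigma):=\|\hat x^\sigma-x_0\|^2/\sigma^2 .
\]
Two random models for $A$ will appear.

\noindent(a) \underline{Gaussian}: the entries are independent $\mathcal N(0,1)$.

\noindent(b) \underline{Isotropically random orthogonal (i.r.o.)}: $A$ consists
of the first $m$ rows of a Haar-distributed $n\times n$ orthogonal matrix.

\subsection{Background}
The known results are expressed through the Gaussian width $\omega$ of the
tangent cone of $f$ at $x_0$, defined in Section~\ref{sec:res}.

\subsubsection{Noiseless Case}
In both models, exact recovery by minimizing $f$ undergoes a phase transition
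at $m\approx\omega^2$ \cite{Cha,ALMT}. Amelunxen, Lotz, McCoy and Tropp
\cite{ALMT} explain this by showing that the intrinsic volumes of a convex cone
concentrate. In questions of random intersection, the cone then behaves like a
subspace of dimension about $\omega^2$.

\subsubsection{Noisy Case}
Here the two models differ.

\noindent\underline{Gaussian Ensemble}: As $\sigma\to0$, the NSE is
asymptotically $\omega^2/(m-\omega^2)$. This is due to Stojnic \cite{Sto} for
the $\ell_1$-norm and to Oymak, Thrampoulidis and Hassibi \cite{OTH} in
general. Han \cite{Han} treats a fixed noise level. All three works rest on
Gordon's min-max comparison \cite{Gor}.

\noindent\underline{I.R.O. Ensemble}: Confirming a conjecture of Oymak and
Hassibi \cite{OH}, Thrampoulidis and Hassibi \cite[Thm.~2.1]{TH} showed that
the small-noise limit of the NSE, divided by $n$, is asymptotically
\begin{equation}\label{eq:formula}
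\frac{\omega^2}{m-\omega^2}\cdot\frac{n-\omega^2}{n}
\end{equation}
when $\omega^2$, $m$ and $n$ grow proportionally. They write
$A=(GG^T)^{-1/2}G$ with $G$ Gaussian, and dualize until the convex Gaussian
min-max theorem applies. A series of min-max exchanges reduces the resulting
auxiliary problem to a scalar saddle-point problem. Its solution is then
transferred back to \eqref{eq:CL}. Later, Gerbelot, Abbara and Krzakala
\cite{GAK} analyzed rotationally invariant matrices through vector approximate
message passing, for separable penalties.

\subsection{Contribution}
We prove \eqref{eq:formula} for every convex $f$ by an elementary argument
(Theorem~\ref{thm:main}). Beyond textbook convexity and probability, it uses
two facts: a Lipschitz function on $\R$ is differentiable almost everywhere,
and a $1$-Lipschitz function of a standard Gaussian vector has variance at most
one (the Gaussian Poincar\'e inequality \cite[Sec.~3.7]{BLM}). The only growth
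conditions are $\omega\to\infty$ and $\sqrt m-\omega\to\infty$. We also give a
short proof of the second theorem of \cite{TH}, in a simpler equivalent form
(Theorem~\ref{thm:mcsv}).

\subsection{Approach}
As $\sigma\to0$, \eqref{eq:CL} becomes a least-squares problem over the tangent
cone, as already exploited in \cite{OTH,TH}. If that cone were a subspace of
dimension $k$, a classical computation would give an error close to
$k(n-k)/(m-k)$. So it suffices to justify setting $k=\omega^2$.

Suppose the cone is polyhedral, and solve ordinary least squares on the span of
each face. Whether such a solution is optimal for the cone depends only on its
\emph{direction} and on that of the gradient there. By symmetry these directions
are uniform and independent of the \emph{length} of the solution. Thus, knowing
which face is selected does not bias the error. Moreover, each face of dimension
below $m$ is selected as often as it is by the projection of a Gaussian vector
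onto the cone.

Separating lengths from directions face by face is a classical device. It
underlies the chi-bar-squared distribution \cite{SS} and the conic Steiner
formula; see McMullen \cite{McM} and McCoy and Tropp \cite{MT}. The closest
results we know state that random projections preserve the lower intrinsic
volumes of a cone on average; see \cite{Gla,ALW,GKZ}. They describe the image of
the cone under $A$, and hence the error in the fitted measurements. Our
observation (Lemma~\ref{lem:mix}) is that the same device gives the law of the
error in $\R^n$, which the image does not determine. We are not aware of an
earlier statement of this identity.

\section{Result}\label{sec:res}

\subsection{Setup}

\subsubsection{Assumptions}
These are the assumptions of \cite{TH}. The matrix $A$ is i.r.o., so
$AA^T=I_m$, and $v\sim\mathcal N(0,I_m)$ is independent of $A$. The function
$f:\R^n\to\R$ is convex, hence continuous, and $x_0$ does not minimize it.

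\subsubsection{Large system limit}
Limits are taken along a sequence of instances $(m,n,f,x_0)$ with $n\to\infty$.
The \emph{linear regime} of \cite{TH} means that $m/n\to\delta\in(0,1)$ and
$\epsilon m<\omega^2<(1-\epsilon)m$ for a fixed $\epsilon>0$.

\subsubsection{NSE}
We say that $\aNSE:=\lim_{\sigma\to0}\NSE(\sigma)$ \emph{exists} if
\eqref{eq:CL} has a solution for every $\sigma>0$, and the limit exists and is
the same for every choice of solutions.

\subsubsection{Terminology}
Throughout, $h\sim\mathcal N(0,I_n)$. For a closed convex cone $K$, we write
$\Pi_K$ for the nearest-point map and
$K^\circ=\{u:u^Tz\le0\ \forall z\in K\}$ for the polar cone.

\begin{defn}[Tangent cone]
Let $D:=\{w:f(x_0+w)\le f(x_0)\}$, a closed convex set containing $0$. The
tangent cone $C\ne\{0\}$ is the closure of $\cone(D)=\bigcup_{\sigma>0}D/\sigma$.
\end{defn}

\begin{defn}[Gaussian width]
For a closed cone $K\ne\{0\}$, put
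\[
H_K:=\max_{w\in K,\,\|w\|=1}h^Tw,\qquad \omega(K):=\E H_K\ge 0 .
\]
We abbreviate $\omega:=\omega(C)$.
\end{defn}

\begin{defn}[Minimum conic singular value]
$\sigma_{\min}(A;K):=\min\{\|Aw\|:w\in K,\ \|w\|=1\}$.
\end{defn}

\subsection{Results}

\begin{thm}[C-LASSO]\label{thm:main}
Suppose that $\omega\to\infty$ and $\sqrt m-\omega\to\infty$. Then $\aNSE$
exists with probability tending to one, and
\begin{equation}\label{eq:main}
\aNSE\Big/\frac{\omega^2(n-\omega^2)}{m-\omega^2}\longrightarrow1
\quad\text{in probability.}
\end{equation}
In particular, in the linear regime,
\[
\frac{\aNSE}{n}-\frac{\omega^2}{m-\omega^2}\cdot\frac{n-\omega^2}{n}
\longrightarrow0\quad\text{in probability.}
\]
\end{thm}

\begin{thm}[Minimum conic singular value]\label{thm:mcsv}
In the linear regime, for each $\zeta>0$, with probability tending to one,
\[
\sigma_{\min}(A;C)\ge\frac{\sqrt{m(n-\omega^2)}-\omega\sqrt{n-m}}{n}-\zeta .
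\]
\end{thm}

\subsection{Remarks}

\subsubsection{C-LASSO}
The last assertion of Theorem~\ref{thm:main} is \cite[Thm.~2.1]{TH}. The
statement \eqref{eq:main} also allows $\omega^2=o(m)$, $m=o(n)$ and $m=n$.

\emph{Comparison to Gaussian case:} After Lemma~\ref{lem:sub}, the proof uses
only that $A$ has rank $m$ and that $AQ\sim A$ for orthogonal $Q$. It therefore
applies to Gaussian matrices too. For them, the variable $X(Y+Z)/Z$ of that
lemma is replaced by $X/Z$, and we recover $\omega^2/(m-\omega^2)$. The second
factor in \eqref{eq:formula} is the typical value of $(Y+Z)/n$.

\emph{Finite dimensions:} If $C$ is polyhedral, as for the $\ell_1$-norm, then
\eqref{eq:mix} below with $K=C$ is the exact law of $\aNSE$ on the event
$v\notin AC$.

\emph{Scope:} We do not address the conjecture in \cite{TH} that the NSE is
largest as $\sigma\to0$.

\subsubsection{Minimum conic singular value}
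The fraction in Theorem~\ref{thm:mcsv} is the sine of
$\arcsin\sqrt{m/n}-\arcsin(\omega/\sqrt n)$. The Appendix proves the theorem
and checks that the bound equals that of \cite[Thm.~2.2]{TH}. Nothing there is
needed for Theorem~\ref{thm:main}.

\section{Proof}

For a closed convex set $K\ni0$, consider the problem
\[
\LS(K):\qquad\min_{w\in K}\|v-Aw\| .
\]
By strict convexity of $\|\cdot\|^2$, all its solutions have the same
\emph{residual} $v-Aw$. The normalized errors $(\hat x^\sigma-x_0)/\sigma$ are
exactly the solutions of $\LS(D/\sigma)$. The dimensions $m,n$ stay fixed until
the end of Section~\ref{sec:prob}.

\subsection{Least Squares on a Subspace}
For $0\le k<m$, let
\[
T_k:=X\,\frac{Y+Z}{Z},
\]
where $X\sim\chi^2_k$, $Y\sim\chi^2_{n-m}$ and $Z\sim\chi^2_{m-k+1}$ are
independent, and $\chi^2_0=0$. The first lemma is a variant of the computation
behind Hotelling's $T^2$ distribution \cite[Ch.~3]{Mui}.

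\begin{lem}[Subspaces]\label{lem:sub}
Fix a subspace $S\subseteq\R^n$ of dimension $k$. If $k\ge m$, then $AS=\R^m$
almost surely. If $k<m$, then almost surely $\LS(S)$ has a unique solution
$w_S$ and a nonzero residual, and $\|w_S\|^2\sim T_k$.
\end{lem}

\begin{proof}
The case $k=0$ is trivial. Write $A=[I_m\ 0]\,U$ with $U$ Haar. The subspace
$US$ is uniformly distributed, so we may take it to be the range of an
$n\times k$ standard Gaussian matrix $G$ independent of $v$. Let $G_1$ be the
first $m$ rows of $G$, and $G_2$ the rest. Parametrize $w\in S$ by $Uw=Gc$ with
$c\in\R^k$. Then
\[
Aw=G_1c,\qquad\|w\|^2=\|G_1c\|^2+\|G_2c\|^2 .
\]
Almost surely $G_1$ has full rank and, if $k<m$, its range misses $v$. This
proves every claim except the law of $\|w_S\|^2$.

Put $W:=G_1^TG_1$. The solution is $c=W^{-1/2}\xi$, where
$\xi:=W^{-1/2}G_1^Tv$. Given $G$, the vector $\xi$ is $\mathcal N(0,I_k)$, so
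it is independent of $G$. Define
\[
X:=\|\xi\|^2=\|G_1c\|^2,\quad Z:=\frac{\|\xi\|^2}{\|c\|^2},\quad
Y:=\frac{\|G_2c\|^2}{\|c\|^2},
\]
so that $\|w_S\|^2=X+XY/Z$ and $X\sim\chi^2_k$. We have
$\|c\|^2=\xi^TW^{-1}\xi$, and the law of $W$ is invariant under orthogonal
conjugation. So, given $\xi$, the variable $Z$ is distributed as
$1/(W^{-1})_{11}$. This is the squared distance from the first column of $G_1$
to the span of the other $k-1$ columns, hence is $\chi^2_{m-k+1}$. Finally,
given $(\xi,G_1)$, we have $Y\sim\chi^2_{n-m}$.
\end{proof}

\subsection{Uniqueness of the Solution}
The next lemma adapts to rotations the standard argument that a minimizer is
unique wherever the optimal value is differentiable; see, e.g.,
\cite[Sec.~1]{DL}.

\begin{lem}[Uniqueness]\label{lem:uniq}
Fix a closed convex cone $K$. Almost surely, $\LS(K)$ has at most one solution
with nonzero residual.
\end{lem}

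\begin{proof}
For an integer $R\ge1$ and $\Omega=e_ie_j^T-e_je_i^T$, let
\[
\phi(t):=\min_{w\in K,\ \|w\|\le R}\|v-Ae^{t\Omega}w\|^2 .
\]
This function is Lipschitz, so it is differentiable at almost every $t$. The
probability that it is differentiable at a given $t$ does not depend on $t$,
because $Ae^{t\Omega}\sim A$. By Fubini's theorem, that probability is one.
Hence, almost surely, $\phi'(0)$ exists for all $R,i,j$.

Let $w,w'$ be solutions with common residual $r\ne0$, and set $u:=A^Tr\ne0$.
Take $R\ge\|w\|,\|w'\|$. The function $\|v-Ae^{t\Omega}w\|^2-\phi(t)$ is
nonnegative and vanishes at $t=0$, so $\phi'(0)=-2u^T\Omega w$. The same holds
for $w'$. Thus $d:=w-w'$ satisfies $u_id_j=u_jd_i$ for all $i,j$, which makes
$d$ a multiple of $u$. But $u^Td=r^TAd=0$, so $d=0$.
\end{proof}

\subsection{Least Squares on a Polyhedral Cone}
A polyhedral cone $K$ is the disjoint union of the relative interiors of its
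finitely many faces. Call these sets \emph{cells}. Each cell is open in its
linear span and is invariant under positive scaling. Let $V_K$ be the dimension
of the cell that contains $\Pi_K(h)$. (The numbers $\Pro(V_K=k)$ are the conic
intrinsic volumes of $K$.) For a closed interval $I$, let $\Ec(K,I)$ be the
event that $\LS(K)$ has a unique solution $w$, that its residual is nonzero,
and that $\|w\|^2\in I$.

\begin{lem}[Mixture identity]\label{lem:mix}
For a polyhedral cone $K$,
\begin{equation}\label{eq:mix}
\Pro\big(\Ec(K,I)\big)=\sum_{k=0}^{m-1}\Pro(V_K=k)\,\Pro(T_k\in I).
\end{equation}
Also, given $V_K=k$, we have $\|\Pi_K(h)\|^2\sim\chi^2_k$.
\end{lem}

\begin{proof}
Fix a cell $F$ with span $S$ of dimension $k$.

\emph{Optimality.} A point $w\in F$ solves $\LS(K)$ if and only if
$u:=A^T(v-Aw)$ satisfies $u^T(z-w)\le0$ for all $z\in K$. Since $F$ is open in
$S$, this is equivalent to
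\[
u\perp S\quad\text{and}\quad u\in K^\circ .
\]
The first condition says that $w$ solves $\LS(S)$. If $k\ge m$, it almost
surely forces a zero residual, so $F$ contributes nothing to $\Ec(K,I)$. If
$k<m$, put $u_S:=A^T(v-Aw_S)\in S^\perp$. Then, almost surely,
\begin{equation}\label{eq:kkt}
F\text{ contains a solution}\iff w_S\in F,\ u_S\in K^\circ .
\end{equation}
The same criterion, with $(I_n,h)$ in place of $(A,v)$, gives for every $k$
\begin{equation}\label{eq:kkt2}
\Pi_K(h)\in F\iff\Pi_Sh\in F,\ \Pi_{S^\perp}h\in K^\circ ,
\end{equation}
and in that case $\Pi_K(h)=\Pi_Sh$.

\emph{Symmetry.} Let $Q$ be an orthogonal matrix with $QS=S$. Replacing $A$ by
$AQ^T\sim A$ turns $(w_S,u_S)$ into $(Qw_S,Qu_S)$. Replacing $h$ by $Qh\sim h$
acts on $(\Pi_Sh,\Pi_{S^\perp}h)$ in the same way. Now choose the restrictions
of $Q$ to $S$ and to $S^\perp$ to be independent and Haar distributed. It
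follows that in either pair, given the two lengths, the two directions are
independent and uniform in $S$ and $S^\perp$. (Each of the four vectors is
almost surely nonzero unless its subspace is $\{0\}$, in which case the
condition on it holds automatically.)

The right-hand sides of \eqref{eq:kkt} and \eqref{eq:kkt2} impose the same
condition, and it involves only the directions. So these two events have the
same probability, and each is independent of the lengths in its pair. Since
$\|\Pi_Sh\|^2\sim\chi^2_k$, this proves the last claim of the lemma. By
Lemma~\ref{lem:sub}, it also gives, for $k<m$,
\begin{multline*}
\Pro\big(F\text{ contains a solution},\ \|w_S\|^2\in I\big)\\
=\Pro\big(\Pi_K(h)\in F\big)\,\Pro(T_k\in I).
\end{multline*}
On the event on the left, the residual is nonzero, so almost surely $w_S$ is
the only solution, by Lemma~\ref{lem:uniq}. Up to null sets, these events
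therefore partition $\Ec(K,I)$. Summing over $F$ gives \eqref{eq:mix}.
\end{proof}

The concentration of $V_K$ was discovered in \cite{ALMT}. We need only a weak
form, whose proof follows the idea of \cite[Thm.~4.5]{MT}.

\begin{lem}[Random dimension]\label{lem:conc}
For a polyhedral cone $K\neq\{0\}$, we have $\E(\sqrt{V_K}-\omega(K))^2\le6$.
\end{lem}

\begin{proof}
Projecting $h$ onto each ray of $K$ shows that $\|\Pi_K(h)\|=\max(H_K,0)$.
Since $\omega(K)\ge0$ and $H_K$ is $1$-Lipschitz in $h$,
\[
\E\big(\|\Pi_K(h)\|-\omega(K)\big)^2\le\operatorname{Var}H_K\le1 .
\]
If $X\sim\chi^2_k$ with $k\ge1$, then
$\E(\sqrt X-\sqrt k)^2\le\E(X-k)^2/k=2$. Hence
$\E(\|\Pi_K(h)\|-\sqrt{V_K})^2\le2$ by Lemma~\ref{lem:mix}. The triangle
inequality in $L^2$ gives the bound $(1+\sqrt2)^2<6$.
\end{proof}

\subsection{General Cones and the Limit $\sigma\to0$}
Take a dense sequence $a_1,a_2,\dots$ in $C^\circ$. The polyhedral cones
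$K_j:=\{w:a_i^Tw\le0\text{ for }i\le j\}$ decrease to $C^{\circ\circ}=C$. By
compactness of the sphere, $H_{K_j}\downarrow H_C$. As $|H_{K_j}|\le\|h\|$, we
get $\omega(K_j)\to\omega$.

\begin{lem}[Passage to the limit]\label{lem:lim}
Almost surely, if $\Ec(K_j,I)$ occurs for infinitely many $j$, then $\aNSE$
exists and lies in $I$.
\end{lem}

\begin{proof}
Let $K$ be the first $K_j$ for which the event occurs. Then
$K\cap\ker A=\{0\}$, since a nonzero vector in this intersection could be added
to the solution of $\LS(K)$ to produce another. So $\sigma_{\min}(A;K)>0$, and
\[
B:=\{w\in K:\|v-Aw\|\le\|v\|\}
\]
is compact. For every closed convex $K'$ with $0\in K'\subseteq K$, it follows
that $\LS(K')$ has solutions and that they all lie in $B$.

Consider the solutions $w_j$ of $\LS(K_j)$ for those $j$ for which the event
occurs. They have a limit point $w_*\in C$, with $\|w_*\|^2\in I$. Each $w_j$
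does at least as well as every point of $C$, so $w_*$ solves $\LS(C)$. Its
residual is nonzero because $C\subseteq K$. By Lemma~\ref{lem:uniq}, it is the
only solution.

Now let $w^\sigma\in B\cap C$ be any solution of $\LS(D/\sigma)$. Since $D$ is
convex and contains $0$, each $z\in\cone(D)$ lies in $D/\sigma$ for all small
$\sigma$, and then $\|v-Aw^\sigma\|\le\|v-Az\|$. Such $z$ are dense in $C$, so
every limit point of $w^\sigma$ as $\sigma\to0$ solves $\LS(C)$. Therefore
$w^\sigma\to w_*$ and $\aNSE=\|w_*\|^2$.
\end{proof}

\subsection{Probabilistic Analysis}\label{sec:prob}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\gamma:=\min(\omega,\sqrt m-\omega)$. Since $\gamma\to\infty$, we may
assume $\gamma>6$. The set
\[
J:=\{k\in\mathbb N:|\sqrt k-\omega|\le\sqrt\gamma\}
\]
is then contained in $\{1,\dots,m-1\}$. Lemma~\ref{lem:conc}, Markov's
inequality and $\omega(K_j)\to\omega$ give
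$\liminf_j\Pro(V_{K_j}\in J)\ge1-6/\gamma$. By Lemma~\ref{lem:lim}, Fatou's
lemma and \eqref{eq:mix},
\begin{align}
&\Pro(\aNSE\text{ exists and lies in }I)\nonumber\\
&\qquad\ge\limsup_{j\to\infty}\Pro\big(\Ec(K_j,I)\big)\nonumber\\
&\qquad\ge(1-6/\gamma)\,\min_{k\in J}\Pro(T_k\in I).\label{eq:final}
\end{align}

Now let the dimensions grow. For $k\in J$,
\[
|k-\omega^2|\le3\omega\sqrt\gamma
\le\frac{3}{\sqrt\gamma}\min(\omega^2,\,m-\omega^2),
\]
because $\omega^2$ and $m-\omega^2$ are both at least $\omega\gamma$. The
chi-square variables $X$, $Y+Z$ and $Z$ in $T_k$ have $k$, $n-k+1$ and $m-k+1$
degrees of freedom. Uniformly over $k\in J$, these numbers tend to infinity and
are $1+o(1)$ times $\omega^2$, $n-\omega^2$ and $m-\omega^2$, respectively. Put
$\tau:=\omega^2(n-\omega^2)/(m-\omega^2)$. Since $\chi^2_d/d$ has mean $1$ and
variance $2/d$, we get $T_k/\tau\to1$ in probability, uniformly over $k\in J$.
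Taking $I=[(1-\eta)\tau,(1+\eta)\tau]$ in \eqref{eq:final}, for any fixed
$\eta>0$, proves \eqref{eq:main}.

In the linear regime, $\gamma$ is of order $\sqrt m$ and
$\tau/n\le1/\epsilon$. The last assertion follows.
\end{proof}

\appendix

\subsection{Proof of Theorem~\ref{thm:mcsv}}
We use Gordon's escape theorem \cite[Cor.~3.4]{Gor}. Let $M$ be a closed subset
of the unit sphere of $\R^n$, let $g\sim\mathcal N(0,I_m)$, and suppose that
\[
\Delta:=\E\|g\|-\E\max_{z\in M}h^Tz>0 .
\]
Then a uniformly random subspace of codimension $m$ misses $M$ with probability
at least $1-3.5\,e^{-\Delta^2/18}$.

Write $\omega=\sqrt n\sin\alpha$ and $\sqrt m=\sqrt n\sin\beta$, with
$0<\alpha<\beta<\pi/2$. The claimed bound is $\sin(\beta-\alpha)-\zeta$. We may
assume that $\theta:=\beta-\alpha-\zeta>0$, since otherwise it is trivial. Let
$M$ be the set of unit vectors within angle $\theta$ of some unit vector of
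$C$.

Define $\psi\in[-\pi/2,\pi/2]$ by $H_C=\|h\|\sin\psi$. The least angle between
$h$ and a unit vector of $C$ is $\pi/2-\psi$. By the triangle inequality for
angles, every $z\in M$ satisfies
\begin{align*}
h^Tz&\le\|h\|\sin\big(\min(\psi+\theta,\pi/2)\big)\\
&\le\|h\|\big(\sin(\beta-\zeta)+|\psi-\alpha|\big).
\end{align*}
Both $H_C$ and $\|h\|$ have variance at most one. So the bounded variable
$\psi-\alpha$ tends to $0$ in probability, and hence in $L^2$. Using the
Cauchy--Schwarz inequality and $\E\|g\|\ge\sqrt{m-1}$, we obtain
\begin{align*}
\Delta&\ge\sqrt n\,\big(\sin\beta-\sin(\beta-\zeta)-o(1)\big)\\
&\ge\sqrt n\,\big(1-\cos\zeta-o(1)\big)\longrightarrow\infty .
\end{align*}
Thus $\ker A$ misses $M$ with probability tending to one. On that event, every
unit vector $w\in C$ makes an angle greater than $\theta$ with $\ker A$. Since
$AA^T=I_m$,
\[
\|Aw\|=\operatorname{dist}(w,\ker A)\ge\sin\theta\ge\sin(\beta-\alpha)-\zeta ,
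\]
which proves the theorem.

\subsection{Equivalence with the Original Bound}
Apart from the term $-\zeta$, the bound of \cite[Thm.~2.2]{TH} is
\[
\left(\frac{m+\rho^2\chi^2-2\rho\chi\omega-\rho\chi^2(n-m)}{m+\rho}\right)^{1/2}.
\]
In terms of $s:=\sin(\beta-\alpha)$, its parameters are $\chi=s/\sqrt{n-m}$ and
$\rho=\omega/\chi+n-m$. Expanding $\sin\alpha=\sin(\beta-(\beta-\alpha))$ gives
\[
\rho\chi=\omega+s\sqrt{n-m}=\sqrt m\,\cos(\beta-\alpha).
\]
After the substitution $\omega=\rho\chi-(n-m)\chi$, the numerator becomes
$m-\rho^2\chi^2+\rho\chi^2(n-m)=(m+\rho)s^2$. The expression therefore equals
$s$, as claimed.

\end{document}
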